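\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\Nor}{\mathcal N}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Eval}{\textsc{Eval}}
\newcommand{\Run}{\textsc{Run}}
\newcommand{\Install}{\textsc{Install}}

\begin{document}

\title{Summation on a Ring with Undetectable Join and Leave: Polynomial Cost without Cryptographic Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study summation of secrets on a directed ring whose membership is itself secret. We give a protocol in which a curious node learns the sum and nothing else, not even how many nodes take part. It needs no computational assumption, setup or leader. Its cost is polynomial, its error is exponentially small, and it extends to every efficiently computable function. In contrast, we prove that linear protocols over a finite field need exponential communication for the same task. The main tool is a Gaussian relay that carries a bit along a long path and yet, when its noise is suitably correlated, can be closed into a short cycle without any node noticing.
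\end{abstract}

\section{Introduction}

Passing masked values around a ring is a classical way to add secrets \cite{clifton}. Liu et al.\ \cite{liu} asked for a ring protocol that avoids encryption and lets nodes join and leave. They noted that the change in the sum exposes the secret of a node that joins or leaves, and they assumed that the identity of this node stays unknown. Their protocol does not conceal the event itself, since its estimator uses the current ring size. This raises a basic question. Can an efficient protocol without cryptographic assumptions hide who is on the ring?

Hiding the network is the subject of topology--hiding computation \cite{hj,mor}. Under public--key assumptions, efficient protocols exist for cycles \cite{am} and for all connected undirected graphs \cite{alm}. Without assumptions, Ball et al.\ \cite{bbcmm} handled one curious node on undirected cycles of known length. Feasibility was later established for all $2$--connected graphs \cite{minimal}, by a protocol that uses two--way links and is not efficient in general. Banoun, Boyle and Cohen \cite{wheels} obtained broadcast protocols for wheels and related classes, some with an unknown number of nodes. We know of no unconditional polynomial protocol for rings of unknown membership, with either one--way or two--way links.

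The difficulty is that information must travel around the longest possible ring. On a short ring the same information comes back to a node that has already seen it. A leader could stop it after one turn, but no node is known to be present. Our contributions are the following.
\begin{enumerate}[(i)]
\item We compute sums, and all efficiently computable functions, on a directed ring of hidden size, membership and order, at polynomial cost.
\item We prove an exponential lower bound for linear protocols.
\item We deduce that a join or leave can be hidden from every non--neighbor, with the accuracy of centralized differential privacy.
\end{enumerate}
Section \ref{sec:def} defines the problem and Section \ref{sec:prot} builds the protocol. Section \ref{sec:main} states the results, Section \ref{sec:ex} gives examples, and Section \ref{sec:con} concludes. The main proofs are in the appendices.

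\noindent{\bf Notations.} We write $[N]=\{1,\dots,N\}$, $\oplus$ for bitwise addition, and $\Nor(0,\Sigma)$ for a centered normal law. Distances between laws are in total variation. The integer $\lambda$ is a security parameter.

\section{Problem Definition}\label{sec:def}

\subsection{Network}

A \emph{ring} is a directed cycle on a set of labels $V\subseteq[N]$ with $n=|V|\ge3$. Node $v$ knows $N$, its label, the labels of its predecessor $v^-$ and successor $v^+$, and its secret $s_v$. Rounds are synchronous, links are private, and nodes have independent private coins. The ring is fixed during one execution. We write $d(b,v)\in\{0,\dots,n-1\}$ for the directed distance from $b$ to $v$.

\subsection{Membership--Hiding Protocols}

A task $F$ is a randomized Boolean circuit that maps the ring and the secrets to outputs $(F_v)_{v\in V}$ of a fixed length. Summation is the case $F_v=\sum_{u\in V}s_u$. We require three principles.
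\begin{enumerate}[(i)]
\item\ [\emph{Communication}] Node $v$ sends only to $v^+$.
\item\ [\emph{Privacy}] A node that follows the protocol learns nothing beyond its output about the other secrets or the rest of the ring.
\item\ [\emph{Utility}] Node $v$ obtains $F_v$.
\end{enumerate}
The \emph{view} of a node consists of its initial knowledge, its coins and the messages it receives.

\begin{definition}
A protocol for $F$ is \emph{membership--hiding with error $\eta$} if there is a randomized map $\mathrm{Sim}$ with the following property. For every ring, all secrets and every $w\in V$, the view of $w$ together with the outputs of all nodes is within $\eta$ of
$$\big(\mathrm{Sim}(w^-,w,w^+,s_w,F_w),\ (F_v)_{v\in V}\big).$$
\end{definition}

\section{An Iterative Construction}\label{sec:prot}

The protocol has stages $r=1,\dots,N$. In stage $r=\max V$, node $r$ and its neighbors give the nodes correlated data, called a plan, which enables secure computation. In later stages node $r$ is absent, so nobody stops the streams that serve this purpose from circulating. The nodes then use their plan to generate noise that hides the circulation. No node can tell in which stage the plan appeared.

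\subsection{The Gradual Relay}

A \emph{lane} is a block of rounds in which each node has an in--stream and produces an out--stream, one symbol per round. The out--stream of $v$ is the in--stream of $v^+$. A link may be \emph{cut} in a lane if both its ends know this. Nothing is then sent on it, and its head draws an in--stream privately. The cuts divide the ring into \emph{segments}.

A \emph{gradual lane} has $R$ rounds. Let $S$ be the $R\times R$ matrix with ones just below the diagonal. Using the binomial series, put
$$W=(I-S)^{1/5},\qquad H=(1-1/R)(I-W).$$
A node with in--stream $X$ produces
\begin{equation}\label{eq:relay}
Y=HX+\xi,\qquad \xi\sim\Nor(0,I-HH^\top).
\end{equation}
This can be done round by round because $H$ is strictly lower triangular. The node computes $\xi$ from a bit string called its \emph{tape}. Privately drawn in--streams are $\Nor(0,I)$.

The node's \emph{level} is $\ell(X)=R^{-1/2}\sum_kX(k)$, and its \emph{bit} is $1$ if the level is negative and $0$ otherwise. The head of a cut link can choose its bit by negating its in--stream when needed.

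\begin{lemma}\label{lem:relay}
We have $\|H\|\le1-1/R$, and the following hold.
\begin{enumerate}[(i)]
\item If $X\sim\Nor(0,I)$ is independent of $\xi$, then $Y\sim\Nor(0,I)$, and $\ell(Y)-\ell(X)$ is centered normal with variance at most $5R^{-1/5}$.
\item For every $n\ge3$, the noises in an uncut lane on $n$ nodes can be coupled so that each node's pair $(X,\xi)$ has the product law in (i).
\item The relay has an implementation of cost $\poly(R,N,\lambda)$ with the following properties, up to error $2^{-\lambda}$. With independent uniform tapes, the streams of a segment are roundings of the ideal streams. For an uncut lane, \emph{coupled tapes} can be sampled efficiently, so that each node has a uniform tape and an independent rounded $\Nor(0,I)$ in--stream.
\end{enumerate}
\end{lemma}

Appendix A proves Lemma \ref{lem:relay}. By (i), a bit survives many hops. By (ii), the relay can be closed into a cycle and still look like an open path to every node.

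\subsection{Evaluation with Keys}

Suppose that for every $b\in V$, each of $b^-$ and $b^+$ holds a string, called its copy of the \emph{key of $b$}. The copies need not match. Different labels and bit positions are generated independently, and each position is used once, as a one--time pad.

The subroutine \Eval\ keeps one register for each link $a\to b$. Each bit of the register is shared as $x=x_a+x_b$ over $\mathbb F_2$. Affine operations, and insertion of data known to $b$, are local. Let $c=b^+$. The following step multiplies two shared bits $x,y$ and moves the product to the link $b\to c$.

Node $a$ draws bits $\rho_1,\dots,\rho_5$ and sends them to $b$. Put $\alpha=\rho_1+\rho_2$ and $\beta=\rho_3+\rho_4$. Node $a$ pads the three bits
$$x_a+\rho_1,\qquad y_a+\rho_3,\qquad z=\alpha y_a+\beta x_a+\rho_5$$
with the key of $b$ and sends them through $b$ to $c$, which removes the pads using its own copy. Node $b$ also sends $x_b+\rho_2$ and $y_b+\rho_4$ to $c$. The new shares of $b$ and $c$ are
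\begin{equation}\label{eq:shares}
\alpha y_b+\beta x_b+\alpha\beta+\rho_5\quad\text{and}\quad(x+\alpha)(y+\beta)+z .
\end{equation}
Taking $y=1$ simply moves a bit.

All registers move in parallel. In its first $N$ moves a register collects the labels and inputs of the nodes it passes, so it then contains the whole ring. It next evaluates the circuit layer by layer, using as randomness the $\oplus$ of random strings that the nodes include in their inputs. The number of moves is public, so the register can also compute its final position $a\to b$ and select $x=F_c$.

Finally $a$ sends a random string $\rho$ to $b$. Node $c$ receives $x_a\oplus\rho$ from $a$, padded with the \emph{final bits} of the key of $b$. It then receives its \emph{last message} $x_b\oplus\rho$ from $b$, and decodes. Node $b$ may \emph{spoil} this output by sending a fresh uniform string as the last message.

\begin{lemma}\label{lem:eval}
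\begin{enumerate}[(i)]
\item If all keys match and $v^-$ does not spoil, then $v$ obtains $F_v$.
\item Suppose the copy of the key of $w$ held by $w^-$ is uniform given the inputs and the prior knowledge of $w$. Then so are all the messages that $w$ receives before its last one, jointly. This holds even if keys do not match, or a link adds errors independent of what it carries.
\end{enumerate}
\end{lemma}

Appendix B proves Lemma \ref{lem:eval}.

\subsection{Keys from a Plan}

Let $L$ be the least power of two with $L\ge16N^2$. A \emph{plan} consists of $\lambda$ \emph{candidates}. In each candidate, node $v$ holds a \emph{grade} in $\{0,1,2,3\}$ and \emph{slots} $o_v=(o_{v,b})_{b\in[N]}$ in $\{0,\dots,L-1\}$. The slots are \emph{proper} if, for some $t_1,\dots,t_N$ and modulo $L$,
\begin{equation}\label{eq:proper}
o_{v,b}=\begin{cases}t_b+d(b,v)&\text{if }b\in V,\\ t_b&\text{if }b\notin V.\end{cases}
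\end{equation}
\emph{Random proper slots} have independent uniform $t_b$, which makes each single $o_v$ uniform. A plan is \emph{good} if every node has grade $3$ in some candidate, and every candidate satisfies:
\begin{enumerate}[(G1)]
\item if some grade is at least $1$, the slots are proper;
\item if some grade is at least $2$, all grades are at least $1$, and for each $b\in V$ the slots $o_{v,b}$ from $b^+$ to $b^-$ are consecutive integers;
\item if some grade is $3$, all grades are at least $2$.
\end{enumerate}

One key bit for label $b$ is produced by a \emph{slot lane}, with rounds $0,\dots,L-1$ and binary symbols. A node $v$ of grade at least $1$ repeats in round $o_{v,b}+1$, if there is one, its in--symbol of round $o_{v,b}$. All its other symbols are fresh uniform bits, as are all symbols of a node of grade $0$ and all privately drawn in--streams. The links incident to $b$ are cut. The nodes $b^+$ and $b^-$ take as their key bits the in--symbols at their own slots.

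\medskip
\noindent{\bf Subroutine $\Run_r(F)$.}
\begin{enumerate}
\item Each node selects its first candidate of highest grade and adds this selection to its input.
\item For each candidate, run slot lanes for all $b\in[N]$. In addition, cut every link incident to a label $\ge r$, and cut all links if $b\ge r$.
\item For each candidate, run \Eval\ with these keys. All $\lambda$ evaluations use the same inputs and random strings. The value for $v$ is $F_v$ if $v$ selected this candidate, and otherwise a part of the randomness used nowhere else. Nodes of grade below $2$ spoil.
\item Each node keeps the output of its selected candidate.
\end{enumerate}

\subsection{Installing a Plan}

The next subroutine produces one candidate. All its lanes are gradual, and in all of them the links incident to labels $\ge r$ are cut. The lanes follow a public schedule and are run whether or not $r$ is present. If $r\in V$, put $a=r^-$ and $c=r^+$, and call $a,r,c$ the \emph{committee}. Besides the tapes for the lanes, the tape of $v$ contains two strings $Q_v$ and $P_{v^+}$ of $N\log_2L$ bits.

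\medskip
\noindent{\bf Subroutine $\Install_r$.}
\begin{enumerate}
\item Node $v$ sends $Q_v,P_{v^+}$ to $v^+$. The \emph{word} of this link is $(1,Q_v,P_{v^+})$.

\item For each ordered pair of labels $(u,u')$ and each position in a word, run $\lambda$ \emph{signal lanes}. If $u\to u'$ is a link whose word has a $1$ in that position, it is cut in these lanes.

\item The committee runs \Eval\ as a ring $a\to r\to c\to a$, with an output for $c$ only. Each key is drawn by one of its two holders and sent over the link between them.

Each bit on the link $c\to a$ uses one \emph{return lane}. Node $a$ sends a fresh pad through $r$ to $c$, node $c$ sets its bit to the message plus the pad, and $a$ removes the pad from its own bit. Node $a$ also gives $r$ its in--stream multiplied by a fresh random sign.

The inputs are the bits of $a$ and $c$ in the signal lanes, and the end labels and words of the two links at $r$. The circuit decodes any other position as $1$ if the bits of $a$ and $c$ differ in at least $\lambda/4$ of its lanes. This is meant to recover the ring and all words. The circuit draws random proper slots and outputs $C=(C_v)_{v\in[N]}$, where $C_v=o_v\oplus P_v\oplus Q_v$ for $v\in V$, and $C_v$ is fresh uniform for $v\notin V$.

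If $r$ has seen a level in $[-\delta,\delta]$ in a return lane, it spoils. If $c$ has, it replaces $C$ by fresh uniform bits.

\item Node $c$ sets its bits in $N^2\log_2L$ \emph{broadcast lanes} to $C$. Node $a$ forwards its in--streams in these lanes to $r$.

\item Let $B_v$ be the bits of $v$ in the broadcast lanes assigned to $C_v$. Let $q_v$ be its least absolute level in all return and broadcast lanes. Here $r$ uses the streams that it got from $a$. Node $v$ sets $o_v=B_v\oplus P_v\oplus Q_v$. Its grade is the largest $g\in\{1,2,3\}$ such that $q_v>(g+1)\delta$ and all its slots lie in $[(g-1)N,\,L-1-(g-1)N]$. If there is none, its grade is $0$.
\end{enumerate}

The number $M$ of return and broadcast lanes is $\poly(N,\lambda)$. It does not depend on $R$ or $\delta$, because the circuit in step 3 reads only one bit of each stream. We may therefore set
\begin{equation}\label{eq:par}
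\delta=\frac1{16M},\qquad R=\Big(\frac{10\lambda N^2}{\delta^2}\Big)^5 .
\end{equation}

\subsection{The Protocol}

Let $\Psi$ be the task that, given a ring, outputs tapes for $\lambda$ executions of \Install. For each execution, independently, it proceeds as follows.
\begin{enumerate}[(a)]
\item Sample coupled tapes for each return and broadcast lane, and compute the strings $B_v$ that result when these lanes are uncut.
\item Draw random proper slots and independent uniform $P_v$, and put $Q_v=B_v\oplus P_v\oplus o_v$.
\item Use independent uniform tapes for the signal lanes that the resulting words cut, and coupled tapes for the others.
\end{enumerate}

\medskip
\noindent{\bf MH--PPSP} Membership--Hiding Privacy--Preserving Summation Protocol
\begin{enumerate}
\item Start with all slots and grades equal to zero.
\item For $r=1,\dots,N$: obtain tapes from $\Run_r(\Psi)$, execute $\Install_r$ $\lambda$ times with these tapes, and replace the plan by the resulting candidates.
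\item Output the result of $\Run_{N+1}(F)$.
\end{enumerate}

\begin{remark}
Emulating a trusted party by a neighborhood is standard \cite{mor,hmtz,minimal}, and the step (\ref{eq:shares}) is a private simultaneous message protocol in the sense of \cite{fkn}. Operators of the form $I-(I-S)^\alpha$ and their sector property are known in operator theory \cite{dungey}. To our knowledge, their use to hide a cycle and the induction on the largest label are new.
\end{remark}

\section{Main Results}\label{sec:main}

\subsection{Utility and Privacy Analysis}

\begin{theorem}\label{thm:main}
Let $F$ be a task of circuit size $|F|$ and let $0<\eta<1$. For a suitable $\lambda=O(\log(N/\eta))$, MH--PPSP is membership--hiding for $F$ with error $\eta$ on all directed rings with labels in $[N]$. Its rounds, communication and local computation are $\poly(N,|F|,\log(1/\eta))$.
\end{theorem}

Appendix C proves Theorem \ref{thm:main}. An eavesdropper on one link sees less than the head of that link, so it is covered as well.

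One curious node is the most that a ring with $n\ge4$ allows, even if the ring is public. This follows from the standard cut--and--paste argument \cite{bjks}. Let the two neighbors of $u$ collude, and let $u'$ be another honest node. The probability of their joint view factors into a function of $s_u$ and a function of $s_{u'}$. The Hellinger distance between the views for $(s_u,s_{u'})=(0,1)$ and $(1,0)$ therefore equals that for $(0,0)$ and $(1,1)$. For integer summation, privacy makes the first small and utility makes the second large.

\subsection{The Cost of Linearity}

The protocols of \cite{clifton,liu} are linear in the secrets and masks. We consider this form over a finite field $\mathbb F$. A protocol is \emph{linear} if the secrets lie in $\mathbb F$, the coins are uniform in $\mathbb F$, and each message and output of $v$ is a linear function of its secret, its coins and the messages it received earlier. The coefficients may depend on the round and on $(v^-,v,v^+)$.

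\begin{theorem}\label{thm:lin}
Let $N\ge6$. Every linear membership--hiding protocol for summation with error below $1/4$ sends at least $2^{\lfloor N/2\rfloor-2}$ field elements over some link of some ring.
\end{theorem}

Appendix D proves Theorem \ref{thm:lin}. On a public ring, two field elements per link suffice. Hiding the membership thus has an exponential price for linear protocols and a polynomial price for general ones.

\subsection{Node Join and Leave}

MH--PPSP keeps no state between executions. Between two executions any number of nodes may join or leave, provided that the ring is reconnected. A leaving node has nothing to hand over.

\begin{corollary}\label{cor}
\begin{enumerate}[(i)]
\item Consider two sequences of $K$ rings with secrets, in which $w$ has the same neighbors, secret and sum at each time. The views of $w$ in the two sequences of summations are within $2K\eta$.
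\item For secrets in $\{0,\dots,\Delta\}$ and $\epsilon>0$, the nodes can compute, up to error $\eta$, the sum plus centered noise of variance at most $2\Delta^2/\epsilon^2$. The view of each $w$ is then $(\epsilon,(1+e^\epsilon)\eta)$--differentially private \cite{dmns} with respect to changing another node's secret. The same holds for any single join or leave that preserves $w$ and its neighbors.
\end{enumerate}
\end{corollary}

Appendix E proves Corollary \ref{cor}. Part (i) turns the anonymity assumed in \cite{liu} into a guarantee. Part (ii) also protects the secret of the joining or leaving node, and the fact that the event occurred.

\section{Numerical Examples}\label{sec:ex}

\noindent{\bf Example 1.} Take $N=5$, $L=512$ and the ring $4\to2\to5\to1\to4$. Proper slots for a present label and an absent label are shown below.
\begin{center}
\begin{tabular}{c|cccc}
\hline
$v$&$4$&$2$&$5$&$1$\\ \hline
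$o_{v,4}$&$100$&$101$&$102$&$103$\\
$o_{v,3}$&$37$&$37$&$37$&$37$\\ \hline
\end{tabular}
\end{center}
For label $4$, node $2$ sends its key bit in round $102$, and node $5$ passes it to node $1$ in round $103$. For label $3$, every node repeats a bit in round $38$, which its successor ignores. No bit completes a turn.

\medskip
\noindent{\bf Example 2.} Consider a relay that copies each symbol with delay one. On a triangle its streams have period three however the initial symbols are coupled, so the cycle is visible. The gradual relay spreads the delay with weights proportional to $1/5,\ 2/25,\ 6/125,\dots$, whose mean is infinite. This heavy tail gives the sector bound behind Lemma \ref{lem:relay}(ii).

\section{Conclusions}\label{sec:con}

The size, membership and order of a directed ring can be hidden from a curious node at polynomial cost without computational assumptions. Linear protocols cannot achieve this. Our polynomial has high degree, so the protocol is not practical as it stands. We leave open whether polynomial cost is possible on all $2$--connected graphs, and whether the cost can depend on a bound on $n$ and only polylogarithmically on the number of labels.

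\appendix

\section*{Appendix A. Proof of Lemma \ref{lem:relay}}

\noindent(ii) Put $A=I-\frac25(W+W^\top)$ and $D=I-W-A$. Let $\Pi$ be the cyclic shift of order $n$, and $J$ the $n\times n$ all--ones matrix. Define
$$\Sigma=J\otimes A+I\otimes(I-A)+\Pi\otimes D+\Pi^\top\otimes D^\top .$$
Since $n\ge3$, its diagonal blocks are $I$ and its $(j+1,j)$ blocks are $I-W$, with indices modulo $n$.

We claim that $\Sigma\succeq0$. For $|z|=1$, write $(1-z)^{1/5}=x+iy$. Because $|\arg(1-z)|\le\pi/2$, we have $0\le x\le2^{1/5}$ and $|y|\le x\tan(\pi/10)\le x/3$. The Toeplitz matrices $A$ and $D$ have symbols $\hat A=1-4x/5\ge0$ and $\hat D=-x/5-iy$. Moreover,
$$2|\hat D|\le2x\sqrt{1/25+1/9}\le4x/5=1-\hat A .$$
Hence the matrix symbol $\hat AJ+(1-\hat A)I+\hat D\Pi+\overline{\hat D}\Pi^\top$ is positive semidefinite on the unit circle. So is its finite section $\Sigma$.

In particular $\|I-W\|\le1$. This gives $\|H\|\le1-1/R$ and $I-HH^\top\succeq I/R$.

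Draw $(X_1,\dots,X_n)$ from $\Nor(0,(1-1/R)\Sigma+I/R)$, and put $\xi_j=X_{j+1}-HX_j$. Each $X_j$ is $\Nor(0,I)$, and $\mathbb E[X_{j+1}X_j^\top]=H$. Thus $\xi_j$ is independent of $X_j$ and has covariance $I-HH^\top$. Since $H$ is strictly lower triangular, the noises determine the streams round by round. The lane run with these noises therefore produces exactly the $X_j$.

\smallskip
\noindent(i) The covariance of $Y$ is $I$. The $k$th row sum of $W$ is the coefficient of $z^{k-1}$ in $(1-z)^{-4/5}$, namely
$$\prod_{j<k}\Big(1-\frac1{5j}\Big)\le k^{-1/5}.$$
These row sums have average at most $\frac54R^{-1/5}$. Hence
$$1-\mathbb E[\ell(X)\ell(Y)]\le\frac1R+\frac54R^{-1/5},$$
and the variance in question is twice the left side.

\smallskip
\noindent(iii) Let $\lfloor\cdot\rceil$ denote rounding to a grid of mesh $\gamma$. A node with rounded in--stream $\hat X$ sends $\lfloor H\hat X\rceil+\hat\xi$. It generates $\hat\xi$ from its tape one coordinate at a time, by inverse transform sampling from the rounded conditional normal law given the earlier coordinates.

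The conditional variances are at least $1/R$, and the conditional means are $\poly(R)$--Lipschitz. With polynomially many tape bits, $\hat\xi$ is therefore within $\poly(R)\gamma$ of $\lfloor\xi\rceil$. Also $\|\lfloor H\lfloor X\rceil\rceil-HX\|\le\gamma\sqrt R$, and a shift of this size changes the law of $\xi$ by at most $\gamma R$. So each hop adds error $\poly(R)\gamma$, and we take $\gamma=2^{-\lambda}/\poly(R,N)$.

For an uncut lane, sample the roundings $\hat X_j$ of the streams in (ii) to the same accuracy. Give node $j$ a uniform tape among those that turn $\hat X_j$ into $\hat X_{j+1}$, or any tape if there is none. These tapes form a product of intervals, so this is efficient. The pair $(\hat X_j,\hat X_{j+1})$ is close in law to the pair produced by an independent uniform tape, and we have used the same conditional law of the tape given the pair. This proves the claim.

\section*{Appendix B. Proof of Lemma \ref{lem:eval}}

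The two shares in (\ref{eq:shares}) add up to $xy$, which gives (i).

For (ii), take the messages received by $w$ in order. In the role of $b$, it receives fresh coins of $w^-$, and bits padded with unused bits of the key of $w$. In the role of $c$, it receives five bits masked by the five distinct coins $\rho_1,\dots,\rho_5$. These were drawn by $(w^-)^-$, which is not $w$ because $n\ge3$, and were sent only to $w^-$. The first message of the output step is masked by $\rho$ in the same way.

Each message thus contains an additive uniform mask that is independent of the inputs and of everything $w$ saw earlier. Mismatched keys and independent additive errors preserve these masks.

\section*{Appendix C. Proof of Theorem \ref{thm:main}}

Call the view of $w$ \emph{blank} if it has the law obtained by running the program of $w$ against independent dummy messages. These are uniform strings for discrete messages, and rounded $\Nor(0,I)$ vectors for gradual streams. A blank view can be sampled from the knowledge of $w$ alone. In this appendix we neglect errors of size $\poly(N,\lambda)e^{-\lambda/32}$. By Lemma \ref{lem:relay}(iii), we may then reason with unrounded streams.

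\medskip
\noindent{\bf Claim.} Fix the states of all nodes at the start of stage $r$, and suppose that the plan is good if $\max V<r$. Then the view of each node $w$ in this stage is blank. If $\max V\le r$, the new plan is good.

\medskip
\noindent\emph{1) $\Run_r$ when $\max V\ge r$.}
Every slot lane has a cut. Each segment starts with uniform bits, and every node turns a uniform in--stream into a uniform out--stream. So $w$ receives uniform streams that are independent of its coins. It is alone in its segment in the lanes of label $w$, so Lemma \ref{lem:eval}(ii) applies.

For each $b\in V$, the two copies of the key of $b$ come from different segments. Indeed, either $b\ge r$ and all links are cut, or a label $\ge r$ lies on the path from $b^+$ to $b^-$. The output of $b^+$ contains the final bits of both copies additively. These bits enter no message other than the one sent from $b^-$ through $b$ to $b^+$. There are three cases.
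\begin{itemize}
\item If $w=b^+$, the copy held by $b^-$ and the string $\rho$ mask the two output messages separately. So the last message is uniform as well.
\item If $w=b$, the copy held by $b^+$ is independent of the view of $w$.
\item Otherwise, one copy comes from a segment that does not contain $w$, and its final bits are independent of the view of $w$.
\end{itemize}
So the view of $w$ is blank, and given this view the tapes of all other nodes are independent and uniform.

\medskip
\noindent\emph{2) $\Install_r$ when $\max V\ge r$.}
By 1), we may treat all tapes as private coins drawn when they are used. The strings received in step 1 are uniform. Given all words, every segment of a signal lane starts with a fresh stream, so these lanes are blank by Lemma \ref{lem:relay}(i). If $r\notin V$, the same holds for all lanes and we are done. Assume $r\in V$.

Consider a segment of a return or broadcast lane whose first node has bit $\sigma$. Call its streams and noises, multiplied by $(-1)^\sigma$, its \emph{shape}. The law of a Gaussian chain is invariant under negation. So the shapes are independent of each other and of the chosen bits.

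Condition on all shapes. The bit of each node is then $\sigma$ plus a fixed error, and the decisions to spoil or replace are fixed. Up to sign, the pair $(X,\xi)$ of $w$ is a function of the shape, with the law in Lemma \ref{lem:relay}(i). It therefore suffices to show that the bits of the streams that $w$ receives, and its discrete messages, are successively uniform.

Outside the committee, a bit in a return lane is either fresh or masked by the pad of $a$. The streams passed to $r$ in step 3 have fresh signs. Inside the committee, the keys and pads are fresh, and Lemma \ref{lem:eval}(ii) applies. The errors on the link $c\to a$ are fixed if $\max V=r$, and are independent and uniform if $\max V>r$. Only the last message to $c$ and the broadcast bits remain.

Suppose $\max V>r$. Then $a$ and $c$ lie in different segments of every lane. The final bits of the key of $r$ held by $a$ are thus fresh, and unknown to all nodes in the segment of $c$. They make the two output messages to $c$ jointly uniform. They also mask the broadcast for the other nodes of that segment. Every other node, including $r$, receives only fresh streams in step 4.

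Suppose $\max V=r$. The path from $c$ to $a$ is then one segment of each return and broadcast lane. By Lemma \ref{lem:relay}(i) and (\ref{eq:par}), adjacent levels differ by more than $\delta/N$ with probability at most $2e^{-\lambda}$. We may therefore assume that
\begin{equation}\label{eq:close}
\text{levels in one such lane differ by at most }\delta .
\end{equation}

In a signal lane with no cut between $c$ and $a$, their bits differ with probability at most $\delta+2Ne^{-\lambda}\le1/8$. With such a cut, they differ with probability $1/2$. By Hoeffding's inequality, a position is decoded wrongly with probability at most $e^{-\lambda/32}$. So we may replace the decoded ring and words by the true ones.

If the bits of $a$ and $c$ differ in some return lane, both levels lie in $[-\delta,\delta]$ by (\ref{eq:close}). Then $r$ spoils and $c$ replaces $C$, so the last message and the broadcast are both uniform.

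Otherwise the circuit is evaluated correctly, and we show that $C$ is uniform given the earlier view of $w$. That view is independent of the circuit's randomness and of the words on links not incident to $w$. For $v\in V\setminus\{w\}$, node $w$ knows at most one of $P_v$ and $Q_v$, because $v^-\ne v^+$. The other one masks $C_v$. The block $C_w$ is masked by $o_w$, and the blocks for absent labels are fresh. Spoiling or replacing preserves uniformity. So the view is blank in all cases.

\medskip
\noindent\emph{3) $\Run_r$ when $\max V<r$.}
Slot lanes with $b\in V$ or $b\ge r$ have a cut, and are blank as in 1). Consider a lane with $b\notin V$ and $b<r$. If $w^-$ has grade $0$, it sends fresh bits. Otherwise (G1) shows that all nodes have the same slot $t_b$. The only bit that $w^-$ repeats was then sent by $(w^-)^-\ne w$ in round $t_b$, and all bits sent in that round are fresh. So this lane is blank too.

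Lemma \ref{lem:eval}(ii) again covers everything but the last messages. In a candidate where $w^-$ has grade below $2$, the last message is fresh. In any other candidate, (G2) implies that every key bit travels from $b^+$ to $b^-$, so $w$ obtains the prescribed value. By (G3), this applies to the candidate that $w$ selected. In the other candidates the prescribed value is uniform.

Hence, for any task, all nodes obtain their correct outputs. The view of $w$ is blank and independent of these outputs, except that one last message is fixed by the output of $w$.

\medskip
\noindent\emph{4) $\Install_r$ when $\max V<r$.}
There is no committee, and the tapes come from $\Psi$. We show that the tape of $w$ is uniform and that its incoming messages are independent dummies. Together with 3), this makes the whole stage blank.

For return and broadcast lanes, this is Lemma \ref{lem:relay}(iii). Condition on these lanes. The strings $P_{w^-},P_w,P_{w^+},o_w$ are independent and uniform. Hence so are $Q_{w^-},P_w,P_{w^+},Q_w$, which are the four strings that $w$ receives or sends in step 1. Now condition also on all words. Each signal lane is either cut and has independent tapes, or is uncut and has coupled tapes. In both cases it gives $w$ the required product law.

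\medskip
\noindent\emph{5) The new plan when $\max V\le r$.}
Property (\ref{eq:close}) also holds when $\max V<r$, by Lemma \ref{lem:relay}(i) and (ii). Thus $|q_u-q_v|\le\delta$ for all $u,v$.

If $\max V<r$, the slots are proper by the definition of $\Psi$. If $\max V=r$ and some grade is at least $1$, then all $q_u>\delta$. In each return or broadcast lane all bits then agree, nobody spoils or replaces, and the slots are proper. This proves (G1). Proper slots for one label differ cyclically by less than $N$, so (G2) and (G3) follow from the definition of the grades.

In a blank view, the candidates receive independent grades. Each is below $3$ with probability at most $4\delta M+4N^2/L\le1/2$. So every node has a candidate of grade $3$, except with probability $N2^{-\lambda}$. This proves the claim.

\medskip
By induction, the view of $w$ is blank through all $N$ stages, and the final plan is good. Part 3) applies to $\Run_{N+1}(F)$. The simulator runs $w$ against dummy messages. In the selected candidate of this final run, it sets the last message so that the output is $F_w$. The total error is $\poly(N,\lambda)e^{-\lambda/32}$, which is at most $\eta$ for a suitable $\lambda=O(\log(N/\eta))$.

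Finally, $R$ and the circuit size of $\Psi$ are $\poly(N,\lambda)$. A plan has a fixed size and supports any number of slot lanes, which use only private coins. The cost of a stage therefore does not grow with $r$, and the total cost is polynomial.

\section*{Appendix D. Proof of Theorem \ref{thm:lin}}

Let $k=\lfloor N/2\rfloor$, and suppose that every link carries at most $m<2^{k-2}$ field elements. Draw the secrets independently and uniformly, and count them among the coins.

The sum is uniform and independent of $s_w$. So the views of $w$ in two rings with the same neighbors of $w$ are at distance less than $1/2$. Both views are uniform on subspaces, and uniform laws on distinct subspaces are at distance at least $1/2$. The two laws are therefore equal.

It follows that the law of the transcript on a link $u\to v$ depends only on $(u,v)$. Indeed, any two rings containing this link can be compared through a third ring that takes $u^-$ from the first and $v^+$ from the second.

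Call a time $\tau$ \emph{quiet} if, in every ring, the messages that each node receives up to round $\tau$ are independent of its coins. Time $0$ is quiet. Fix a quiet $\tau$, and truncate all transcripts at round $\tau$. The transcript on a link $e$ is uniform on a subspace $E_e$.

For a path of labels $P=(v_1,\dots,v_j)$, consider the following open experiment. Put a uniform element $U$ of $E_{v_1v_2}$ on the first link, and run the interior nodes with independent coins. By quietness, each link $e$ again carries a uniform element of $E_e$. The last link $e^*$ carries
$$Z=TU+\nu,$$
where $T$ is a causal linear map, and $\nu$ depends on the interior coins and is uniform on a subspace of $E_{e^*}$.

Let $\iota(P)=I(U;Z)$, with logarithms to base $|\mathbb F|$. This is an integer between $0$ and $m$. It vanishes exactly when $\nu$ is uniform on all of $E_{e^*}$, and we then call $P$ \emph{opaque}.

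\smallskip
\noindent\emph{Closed walks are opaque.} Let $z\notin P$, and define the same experiment for the walk $(z,P,z)$. In the actual ring formed by $z$ and $P$, fix the coins of $z$. The transcript entering $z$ is then a function of $\nu$. By quietness, it is uniform on the whole space of that link. So $\nu$ ranges over this whole space, and $\iota(z,P,z)=0$.

\smallskip
\noindent\emph{Each new label halves the information.} In the open experiment for $(z,P,z)$, let $U'$ and $Z'$ be the transcripts on the two added links. Then $U',U,Z,Z'$ form a Markov chain, so
\begin{align*}
I(U;Z)-I(U';Z)&=I(U;Z\mid U')\\
&\ge I(U;Z'\mid U')\\
&=I(U;Z')-I(U';Z').
\end{align*}
The last term is zero. Hence
$$\iota(z,P)+\iota(P,z)\le\iota(P).$$
Start from two labels, and attach each new label at the end that gives the smaller value. Any set of $k$ labels can thus be ordered so that $\iota\le m2^{-(k-2)}<1$. This path is opaque.

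\smallskip
\noindent\emph{Every time is quiet.} Given three labels $u,w,u'$, choose an opaque path $P$ that avoids them. This is possible since $k\le N-3$. Consider the ring $(u,w,u',P)$, and fix all coins outside the interior of $P$.

Then $\nu$ determines $Z$ round by round. Conversely, $Z$ determines $U$, and hence $\nu=Z-TU$. So $Z$ is uniform on $E_{e^*}$ whatever the fixed coins are. The messages that $w$ receives up to round $\tau+1$ are a function of $Z$ and of the coins of $u$ and of the last node of $P$. They are therefore independent of the coins of $w$. This is a property of the law of the view of $w$, so it holds in every ring where $w$ has these neighbors. Thus $\tau+1$ is quiet.

\smallskip
Now let $\tau$ be the last round. Join two disjoint opaque paths into a ring, and fix the coins of their four end nodes. As above, $(\nu_1,\nu_2)$ and the last transcripts $(Z_1,Z_2)$ determine each other. So $Z_1$, $Z_2$ and the coins of the end nodes are mutually independent.

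The last nodes of the two paths therefore have independent views. However, a linear output that differs from the sum is wrong with probability at least $1/2$. So both nodes output exactly the sum, which is uniform. This is a contradiction.

\section*{Appendix E. Proof of Corollary \ref{cor}}

For (i), the executions are independent. In each of them, both views are within $\eta$ of the same simulated law.

For (ii), let every $F_v$ be the sum plus one common integer noise, taking the value $j$ with probability proportional to $e^{-\epsilon|j|/\Delta}$. Its variance is
$$\frac1{2\sinh^2(\epsilon/2\Delta)}\le\frac{2\Delta^2}{\epsilon^2}.$$
We include the error of sampling it by a circuit in $\eta$. Each of the stated changes moves the sum by at most $\Delta$ and leaves the other arguments of $\mathrm{Sim}$ unchanged. The simulated probability of any event thus changes by a factor of at most $e^\epsilon$. Returning to the two real views adds $(1+e^\epsilon)\eta$.

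\end{document}
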